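# A short convergence proof for distributed Nash equilibrium computation in multi-group resource allocation games over digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Wen, Lv, Yi, Yang and Johansson (2026) gave two distributed algorithms for multi-group resource allocation games. They proved linear convergence to the Nash equilibrium for strongly connected digraphs, convex costs with Lipschitz gradients and a strongly monotone pseudo-gradient. This paper gives a shorter proof under the same assumptions. The main observation is that a leader-follower estimate is an average of delayed values of its target. By the triangle inequality, its error is controlled by the mean delay times the increments of the target. Each algorithm thus becomes a gradient iteration with an error described by one number, and a single criterion gives linear convergence. No composite Lyapunov function is constructed. Both published theorems are recovered with their explicit constants, on step-size intervals at least twice as long. As the published constants require, the leader-follower algorithm is considered for groups of at least two agents.

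*Keywords:* Distributed resource allocation; Directed graph; Nash equilibrium seeking; Mean delay; Small-gain analysis

## 1. Introduction

In distributed resource allocation (DRA), agents divide a fixed budget by communicating with their neighbors (Xiao & Boyd, 2006). When several groups do so and their costs interact, the problem is a resource allocation game (RAG), and the goal is a Nash equilibrium (NE). Online use also calls for a hard balance constraint: every iterate must meet the budgets exactly.

Linear convergence for multi-group games without budgets was obtained by Meng and Li (2023). Changing populations were recently treated by Lei, Wang, Liu, Xiao, and Zheng (2026). Zhou, Wen, Lv, Yang, and Chen (2024) solved the RAG with hard balance on undirected graphs. Zhou et al. (2026) used the out-Laplacian to reach general strongly connected digraphs, with one algorithm based on leader-follower tracking and another on gradient tracking.

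The analysis of Zhou et al. (2026) is the only one we know for these algorithms. For each algorithm, it derives stacked error systems, estimates three Lyapunov functions, and chooses weights that combine them. A further spectral estimate converts the decrease into a linear rate, at the cost of additional step-size restrictions.

The present paper starts from a different description of the estimators. A leader-follower protocol returns a weighted average of past values. An error in its input therefore passes through with gain one, and motion of its target creates an error proportional to the mean delay. This reduces the analysis of the protocol to a linear inequality between nonnegative numbers.

The contributions are as follows, all under Assumptions 1–3 below. (i) One criterion gives linear convergence for gradient iterations whose error is controlled by the steps taken. (ii) For groups of at least two agents, the leader-follower algorithm is shown to converge under a step-size condition expressed through mean delays. A static comparison then yields Theorem 1 and Corollary 1 of Zhou et al. (2026). (iii) The same criterion yields their Theorem 2. In each case the admissible interval is at least doubled.

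Several ingredients are borrowed. The squared residual, estimated by monotonicity at consecutive iterates, is taken from Zhou et al. (2024, 2026); see also Diakonikolas and Wang (2022). The quadratic inequality (B.4) is the one behind (C.1) of Zhou et al. (2026). Bounding delay errors by increments is classical in asynchronous optimization (Bertsekas & Tsitsiklis, 1989), and Nedić, Olshevsky, and Shi (2017) used small-gain arguments for gradient tracking. Lemma 2 is an instance of the principle that the gain of a positive system is its static gain (Rantzer, 2015). The passage from square sums to exponential decay goes back to Datko (1972). The forms needed here are all proved below.

Section 2 states the problem. Sections 3 and 4 treat the two algorithms, Section 5 gives examples, and Section 6 concludes. The proofs are in the appendices.

**Notations and Definitions.** The Euclidean norm is $|\cdot|$, the spectral norm is $\|\cdot\|$, and $\mathbf 1$ is the all-ones vector. The operator $\mathrm{col}$ stacks vectors. Inequalities between vectors or matrices are entrywise. For a sequence $y$ and a *window* $J=\{k,\dots,k'\}\subset\mathbb N$, put
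$$\Delta y(t)=y(t+1)-y(t),\qquad \|y\|_J=\Big(\sum_{t\in J}|y(t)|^2\Big)^{1/2}.$$
The letter $k$ always denotes the first instant of $J$. A sequence $x$ converges *linearly* to $x^*$ if $|x(k)-x^*|\le c\rho^k$ for some $c$ and some $\rho\in(0,1)$.

## 2. Problem statement

There are $N$ groups. Group $i$ consists of the agents $i1,\dots,in_i$, and $n=\sum_i n_i\ge2$. Agents are denoted by single letters $a,a',p$ when their group is irrelevant.

### 2.1. Communication topology and associated matrices

Let $\mathcal G$ be the communication digraph, without self-loops, and let $\mathcal G_i$ be the subgraph induced by group $i$. We write $p\to a$ if $a$ receives from $p$.

**Assumption 1.** Each of $\mathcal G,\mathcal G_1,\dots,\mathcal G_N$ is strongly connected.

The out-Laplacian $L_i$ of $\mathcal G_i$ is defined by
$$(L_i^Ty)_j=\sum_{m:\,ij\to im}(y_j-y_m).$$
If $L_i^Ty=0$, a maximal entry of $y$ is shared by all its out-neighbors, so $y$ is constant. Hence
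$$\operatorname{range}L_i=\mathbf 1^\perp. \tag{2.1}$$
Let $\nu_i$ be the largest Euclidean norm of a column of $L_i$. This is $\|\breve{\mathcal L}_i^{\rm o}\|$ in Zhou et al. (2026).

Let $W=[w_a^p]$ have $w_a^p>0$ if $p\to a$ and $w_a^p=0$ otherwise, with $\sum_p w_a^p+\max_p w_a^p<1$ for each $a$. Denote its $p$th column by $w^p$, and set
$$H_p=W+I-\operatorname{diag}(W\mathbf 1+w^p).$$
Then $H_p\ge0$ and $H_p\mathbf 1+w^p=\mathbf 1$. By strong connectivity, every entry of
$$\mathbf 1-H_p^n\mathbf 1=\sum_{t=0}^{n-1}H_p^tw^p$$
is positive. All row sums of $H_p^n$ are therefore below one, and $H_p^t\to0$.

For $n_i\ge2$, let $[r_{ij}^{im}]$ be weights of the same kind on $\mathcal G_i$, with columns $r^{im}$ and largest entry $\hat r_i$. Let $F_{im}$ be built from them as $H_p$ is built from $W$. It has the same properties. Define
$$\tau^p=(I-H_p)^{-1}\mathbf 1,\quad T=\max_p|\tau^p|,\qquad \sigma^{im}=(I-F_{im})^{-1}\mathbf 1,\quad T_i=\max_m|\sigma^{im}|. \tag{2.2}$$

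### 2.2. RAG

Agent $ij$ has a decision $x_{ij}\in\mathbb R$ and a cost $f_{ij}(x)$, where $x=\mathrm{col}(x_1,\dots,x_N)$ and $x_i=\mathrm{col}_j(x_{ij})$. Group $i$ minimizes $f_i=\sum_jf_{ij}$ over
$$\Omega_i=\{x_i:\mathbf 1^Tx_i=R_i\}.$$
An NE is a point of $\Omega=\prod_i\Omega_i$ at which no group can lower its cost by changing its own decision. Write $\nabla_i=\partial/\partial x_i$ and $P=\mathrm{col}_i(\nabla_if_i)$.

**Assumption 2.** Each $f_{ij}$ is convex and continuously differentiable in $x_i$, and $\nabla_if_{ij}$ is $l_{ij}$-Lipschitz on $\mathbb R^n$.

**Assumption 3.** For some $\mu>0$ and all $x,x'\in\Omega$,
$$(x-x')^T(P(x)-P(x'))\ge\mu|x-x'|^2.$$

We use the abbreviations
$$l_i=\sum_jl_{ij},\qquad \lambda_i=\Big(\sum_jl_{ij}^2\Big)^{1/2},\qquad \bar l_i=\max_jl_{ij}.$$
The objective is linear convergence to the NE, with $x(k)\in\Omega$ for every $k$.

## 3. DRA algorithm for RAG

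### 3.1. The algorithm and its published step size

Algorithm 1 of Zhou et al. (2026) starts from $x(0)\in\Omega$, $z(0)=0$ and arbitrary estimates. With $s_a=\mathrm{col}_p(s_a^p)$, it reads
$$x_i(k)=x_i(0)-L_iz_i(k), \tag{3.1a}$$
$$z_{ij}(k+1)=z_{ij}(k)+\alpha\Big(L_i^T\sum_m\eta_{ij}^{im}(k)\Big)_j, \tag{3.1b}$$
$$\eta_{ij}^{im}(k+1)=\sum_h(F_{im})_{jh}\,\eta_{ih}^{im}(k)+r_{ij}^{im}\,\nabla_if_{im}(s_{im}(k)), \tag{3.1c}$$
$$s_a^p(k+1)=\sum_{a'}(H_p)_{aa'}\,s_{a'}^p(k)+w_a^p\,x_p(k). \tag{3.1d}$$
Here $s_a^p$ estimates $x_p$, and $\eta_{ij}^{im}\in\mathbb R^{n_i}$ estimates $\nabla_if_{im}(x)$.

The published step size involves Lyapunov equations. If $H^t\to0$, let $X$ be the positive definite solution of $H^TXH-X=-I$, and put
$$\theta(H,G)=2\|H^TXG\|^2+\|G^TXG\|.$$
The matrices $\mathcal H_{\mathcal W}$ and $\mathcal H_{\mathcal R_i}$ of Zhou et al. (2026) are $\operatorname{diag}_p\{H_p\}$ and $\operatorname{diag}_m\{F_{im}\}$, up to a reordering of coordinates. Their constants are therefore
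$$b=\theta(\operatorname{diag}_p\{H_p\},I),\qquad b_i=2n_i\,\theta(\operatorname{diag}_m\{F_{im}\},I),$$
$$\gamma_\eta=4\max_in_i\nu_i^2,\qquad \gamma_s=4\gamma_\eta\max_ib_i\hat r_i^2\bar l_i^2 .$$
Their Theorem 1 asserts linear convergence and hard balance when $\alpha>0$ is at most the minimum of two numbers. One of these is $\mu/D$, where
$$D=2\ell^2+\gamma_\eta\sum_ib_i\lambda_i^2+\gamma_snb,\qquad \ell^2=\sum_il_i^2\|L_i\|^2. \tag{3.2}$$
The other will not be needed. If $n_i=1$, then $\mathcal H_{\mathcal R_i}=1$ and $b_i$ is undefined, so that theorem presupposes $n_i\ge2$.

### 3.2. Convergence analysis

The first lemma concerns the game and makes no reference to the estimators.

**Lemma 1.** *Suppose Assumptions 2 and 3 hold. Let $B=\operatorname{diag}\{B_1,\dots,B_N\}$ with $\operatorname{range}B_i=\mathbf 1^\perp$, and let $\ell\ge(\sum_il_i^2\|B_i\|^2)^{1/2}$. Let $x(0)\in\Omega$, $\alpha>0$, and*
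$$u:=\Delta x=-\alpha B\big(B^TP(x)+d\big). \tag{3.3}$$
*Suppose there are a nonnegative sequence $\varepsilon$ and constants $\kappa,c\ge0$ such that, on every window,*
$$\|d\|_J\le\kappa\|u\|_J+c\,\varepsilon(k),\qquad \|\varepsilon\|_J\le c\big(\|u\|_J+\varepsilon(k)\big). \tag{3.4}$$
*If $\alpha(\ell^2+2\ell\kappa)<2\mu$, then $x(k)$ stays in $\Omega$ and converges linearly to the unique NE.*

The second lemma concerns the estimators and makes no reference to the game.

**Lemma 2.** *Let $H\ge0$ and $w\ge0$ satisfy $H\mathbf 1+w=\mathbf 1$ and $H^t\to0$, and put $\tau=(I-H)^{-1}\mathbf 1$. Suppose the vector sequences $y_a$ obey*
$$y_a(t+1)=\sum_{a'}H_{aa'}y_{a'}(t)+w_a\phi(t).$$
*Then, for every reference sequence $\psi$ and every window,*
$$\|y_a-\psi\|_J\le\|\phi-\psi\|_J+\tau_a\|\Delta\psi\|_J+\tau_a\max_{a'}|y_{a'}(k)-\psi(k)|.$$

Both lemmas are proved in Appendix A.

**Remark 1.** Apart from a vanishing initial term, $y_a(k)$ is the sum of the past inputs $\phi(k-t)$, $1\le t\le k$, with weights $(H^{t-1}w)_a$. These weights form a probability distribution on $t\ge1$ with mean $\tau_a$. The entries of $\tau^p$ and $\sigma^{im}$ are thus the mean delays of the two protocols.

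Applying Lemma 2 once to each protocol gives the main result, which is proved in Appendix B.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $n_i\ge2$ for all $i$. Let $\ell$ and $D$ be as in (3.2), and let*
$$\kappa=T\max_i\sqrt{n_i}\,\nu_i\lambda_i+\Big(\sum_i\nu_i^2l_i^2T_i^2\Big)^{1/2}.$$

*(a) If $\alpha>0$ and $\alpha(\ell^2+2\ell\kappa)<2\mu$, then under (3.1) the state $x(k)$ stays in $\Omega$ and converges linearly to the NE.*

*(b) One has $\ell^2+2\ell\kappa\le D$. Hence (a) applies to every $\alpha\in(0,2\mu/D)$, and in particular to every step size allowed by Theorem 1 of Zhou et al. (2026).*

**Remark 2.** Part (a) uses no Lyapunov equation. Such equations enter part (b) only because they define $D$. The smallest nonzero singular value of $L_i$ enters only through the first instant of a window, so it affects the rate but imposes no restriction on $\alpha$. We do not optimize the rate.

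Suppose now that $f_{im}$ depends on $x_i$ only through $x_{im}$. The scalar law (13) of Zhou et al. (2026) for this intra-independent game is (3.1) with each $\eta_{ij}^{im}$ supported on its $m$th coordinate. Their Corollary 1 requires, among other things, $\alpha\le\mu/D'$, where
$$D'=2\ell^2+\gamma_\psi\sum_ib_il_i^2+\gamma_{s_2}nb,\qquad \gamma_\psi=4\max_i\nu_i^2,\qquad \gamma_{s_2}=4\gamma_\psi\max_ib_i\hat r_i^2l_i^2 .$$

**Corollary 1.** *Under the hypotheses of Theorem 1, the scalar law for the intra-independent game keeps $x(k)$ in $\Omega$ and converges linearly to the NE for every $\alpha\in(0,2\mu/D')$.*

## 4. Reduced-order DRA algorithm for RAG

### 4.1. The algorithm and its published step size

Let $\mathcal C_i$ be column stochastic, with $(\mathcal C_i)_{jm}>0$ exactly when $m=j$ or $im\to ij$. Put $q_{ij}=\nabla_if_{ij}(s_{ij})$. Algorithm 2 of Zhou et al. (2026), in their collective form (16), keeps (3.1a) and (3.1d). It replaces the other two updates by
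$$z_{ij}(k+1)=z_{ij}(k)+\beta\big(L_i^T\xi_{ij}(k)\big)_j, \tag{4.1a}$$
$$\xi_{ij}(k+1)=\sum_m(\mathcal C_i)_{jm}\xi_{im}(k)+\Delta q_{ij}(k),\qquad \xi_{ij}(0)=q_{ij}(0). \tag{4.1b}$$

The matrix $\mathcal C_i$ is irreducible with positive diagonal. By the Perron–Frobenius theorem (Horn & Johnson, 2013, Chapter 8), there is a positive vector $\pi_i$ with $\mathcal C_i\pi_i=\pi_i$, $\mathbf 1^T\pi_i=1$ and $\mathcal C_i^t\to\pi_i\mathbf 1^T$. Set
$$\Pi_i=\operatorname{diag}(\pi_i),\qquad \bar I_i=I-\pi_i\mathbf 1^T,\qquad \bar{\mathcal C}_i=\mathcal C_i-\pi_i\mathbf 1^T,$$
so that $\bar{\mathcal C}_i^t\to0$. The matrix $\hat{\boldsymbol v}_i$ of Zhou et al. (2026) is $n_i\Pi_i$. Define
$$\tilde\ell^2=\sum_il_i^2\|\Pi_i\|\|L_i\|^2,\qquad A=\max_i\|\Pi_i\|\|L_i\|^2\lambda_i^2,\qquad \omega=\max_p\|I-H_p\|,$$
$$\gamma_\xi=4\max_i\|\Pi_i^{-1}\|\nu_i^2,\qquad \tilde b=\max_i\theta(\bar{\mathcal C}_i,\bar I_i)\,\bar l_i^2,\qquad \tilde\gamma_s=4(A+\gamma_\xi\tilde b\omega^2).$$
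Their Theorem 2 requires $\beta$ to be at most the minimum of three numbers. One of these is $\mu/\tilde D$, where $\tilde D=2\tilde\ell^2+2\tilde\gamma_snb$.

### 4.2. Convergence analysis

**Theorem 2.** *Suppose Assumptions 1–3 hold, and let*
$$\tilde\kappa=T\Big(\sqrt A+\omega\sqrt{\gamma_\xi\tilde b/2}\Big).$$
*If $\beta>0$ and $\beta(\tilde\ell^2+2\tilde\ell\tilde\kappa)<2\mu$, then under Algorithm 2 the state $x(k)$ stays in $\Omega$ and converges linearly to the NE. This covers every $\beta\in(0,2\mu/\tilde D)$, and hence every step size allowed by Theorem 2 of Zhou et al. (2026).*

The proof is in Appendix C.

## 5. Examples

Both examples use one group of two agents, with $R_1=0$ and $f_{11}=f_{12}=|x|^2/4$. Thus $P(x)=x$, $\mu=1$ and $l_{11}=l_{12}=1/2$.

**Example 1.** Let both directed edges have weight $1/3$ in both protocols. The mean delays are $9$ and $6$, so $T=T_1=\sqrt{117}$, $\ell=2$ and $\kappa=2\sqrt{234}$. Theorem 1(a) allows
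$$\alpha<\frac1{2+2\kappa}\approx1.58\times10^{-2}.$$
For comparison, $H_1$ and $H_2$ are symmetric with eigenvalues $(3\pm\sqrt5)/6$. This gives $b\approx30.99$ and $D=8+32b+128b^2/9$. The published condition therefore requires $\alpha\le1/D\approx6.8\times10^{-5}$.

**Example 2.** The threshold in Lemma 1 cannot be raised in general. Take $B=I-\mathbf 1\mathbf 1^T/2$ and $\ell=1$. Let $d(k)=\kappa u(k-1)$ and $\varepsilon(k)=|u(k-1)|$, with $u(-1)=2x(0)\ne0$. Then (3.4) holds. When $\alpha(1+2\kappa)=2$, the solution of (3.3) is $x(k)=(-1)^kx(0)$, which does not converge. No sharpness is claimed for Theorems 1 and 2.

## 6. Conclusion

Under Assumptions 1–3, the linear convergence of both out-Laplacian algorithms follows from one criterion for perturbed gradient iterations. For leader-follower tracking with groups of at least two agents, the size of the perturbation is read off from the mean delays by the triangle inequality. The published step-size conditions are special cases of the resulting ones. Time-varying graphs and local constraints are not treated here.

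## Appendix A. Proofs of the two lemmas

**Proof of Lemma 1.** Each $\Delta x_i$ lies in $\mathbf 1^\perp$, so $x(k)\in\Omega$ for all $k$. Put $g=B^TP(x)$. Assumptions 2 and 3 give
$$|\Delta g|\le\ell|u|,\qquad \alpha\,(\Delta g)^T(g+d)=-\big(\Delta P(x)\big)^Tu\le-\mu|u|^2.$$
Therefore
$$\Delta\big(|g|^2\big)=|\Delta g|^2+2(\Delta g)^T(g+d)-2(\Delta g)^Td\le\Big(\ell^2-\frac{2\mu}\alpha\Big)|u|^2+2\ell|u||d|.$$
Sum over $J$, and apply the Cauchy–Schwarz inequality and (3.4). With $\delta=2\mu/\alpha-\ell^2-2\ell\kappa>0$, the result is
$$\delta\|u\|_J^2\le|g(k)|^2+2\ell c\,\varepsilon(k)\|u\|_J .$$
Solving this quadratic inequality yields
$$\|u\|_J\le\frac{|g(k)|}{\sqrt\delta}+\frac{2\ell c}{\delta}\,\varepsilon(k). \tag{A.1}$$

The matrix $B$ is injective on $\operatorname{range}B^T$, which contains $g$, and $Bg=-u/\alpha-Bd$. Also, (3.4) with $J=\{k\}$ gives $|d(k)|\le\kappa|u(k)|+c\,\varepsilon(k)$. Hence, for some constant $c'$,
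$$|g(k)|\le c'\big(|u(k)|+\varepsilon(k)\big). \tag{A.2}$$

By (A.1), (A.2) and (3.4), there is an $M>1$, independent of $J$, such that
$$\|u\|_J^2+\|\varepsilon\|_J^2\le M\big(|u(k)|^2+\varepsilon(k)^2\big).$$
The tails $S_k=\sum_{t\ge k}(|u(t)|^2+\varepsilon(t)^2)$ are thus finite and satisfy $S_k\le M(S_k-S_{k+1})$. It follows that $S_k\le\rho^{2k}S_0$, where $\rho^2=1-1/M$. So the increments $u(k)$ decay geometrically, and $x(k)$ converges linearly to some $x^*\in\Omega$. By (A.2), $B^TP(x^*)=0$.

By convexity, a point $x\in\Omega$ is an NE exactly when each $\nabla_if_i(x)$ is orthogonal to $\mathbf 1^\perp$, that is, when $B^TP(x)=0$. Thus $x^*$ is an NE. Any two equilibria satisfy $(x-x')^T(P(x)-P(x'))=0$, so they coincide by Assumption 3. ∎

**Proof of Lemma 2.** The errors $e_a=y_a-\psi$ obey
$$e_a(t+1)=\sum_{a'}H_{aa'}e_{a'}(t)+w_a(\phi-\psi)(t)-\Delta\psi(t).$$
Let $E_a=\|e_a\|_J$. Since $E_a\le|e_a(k)|+\|e_a(\cdot+1)\|_J$, the triangle inequality gives
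$$E\le HE+\|\phi-\psi\|_J\,w+\Big(\|\Delta\psi\|_J+\max_{a'}|e_{a'}(k)|\Big)\mathbf 1 .$$
Move $HE$ to the left and multiply by $(I-H)^{-1}=\sum_{t\ge0}H^t\ge0$. This matrix sends $w$ to $\mathbf 1$ and $\mathbf 1$ to $\tau$. ∎

## Appendix B. Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1(a).** By (2.1), (3.1a) and (3.1b), the iteration has the form (3.3) with $B_i=L_i$ and
$$d_{ij}=\Big(L_i^T\sum_m\big(\eta_{ij}^{im}-\nabla_if_{im}(x)\big)\Big)_j. \tag{B.1}$$
Let $\varepsilon$ be the Euclidean norm of the vector of all errors $s_a^p-x_p$ and $\eta_{ij}^{im}-\nabla_if_{im}(x)$. Write $Y\preceq Z$ if $Y\le Z+c\,\varepsilon(k)$ with $c$ independent of the window.

Apply Lemma 2 to (3.1d) with $\phi=\psi=x_p$. This gives $\|s_a^p-x_p\|_J\preceq\tau_a^p\|\Delta x_p\|_J$. Put $e_i=\mathrm{col}_j(s_{ij}-x)$ and $e=\mathrm{col}_i(e_i)$. Taking the Euclidean norm over $a$ and $p$, we obtain
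$$\|e\|_J\preceq T\|u\|_J. \tag{B.2}$$

Apply Lemma 2 to (3.1c) with $\phi=\nabla_if_{im}(s_{im})$ and $\psi=\nabla_if_{im}(x)$. By Assumption 2,
$$\|\eta_{ij}^{im}-\nabla_if_{im}(x)\|_J\preceq l_{im}\big(\|s_{im}-x\|_J+\sigma_j^{im}\|u\|_J\big). \tag{B.3}$$
Together, (B.2) and (B.3) prove the second inequality of (3.4).

For the first, insert (B.3) in (B.1) and use the Cauchy–Schwarz inequality in $m$:
$$\|d_{ij}\|_J\preceq\nu_i\lambda_i\|e_i\|_J+\nu_i\sum_ml_{im}\sigma_j^{im}\|u\|_J .$$
Taking the Euclidean norm over $j$ gives
$$\|d_i\|_J\preceq\sqrt{n_i}\,\nu_i\lambda_i\|e_i\|_J+\nu_il_iT_i\|u\|_J .$$
Taking it over $i$ and using (B.2) gives $\|d\|_J\preceq\kappa\|u\|_J$. Lemma 1 now applies. ∎

**Proof of Theorem 1(b).** Let $H^TXH-X=-I$ with $X$ positive definite, and write $|y|_X^2=y^TXy$. For all vectors $y$ and $v$,
$$\begin{aligned}|Hy+Gv|_X^2-|y|_X^2&=-|y|^2+2y^TH^TXGv+v^TG^TXGv\\&\le-\tfrac12|y|^2+\theta(H,G)|v|^2.\end{aligned} \tag{B.4}$$
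For $G=I$ and $y=(I-H)^{-1}v$ the left side vanishes, so
$$|(I-H)^{-1}v|^2\le2\theta(H,I)|v|^2.$$

Use this for $H=\operatorname{diag}_p\{H_p\}$ and for $H=\operatorname{diag}_m\{F_{im}\}$, with $v$ equal to $\mathbf 1$ on one block and zero elsewhere. Use it once more for the second matrix, with $r^{im}$ on block $m$, noting that $(I-F_{im})^{-1}r^{im}=\mathbf 1$. The three results are
$$T^2\le2nb,\qquad T_i^2\le b_i,\qquad n_i\le b_i\hat r_i^2. \tag{B.5}$$

Now $\lambda_i^2\le n_i\bar l_i^2\le b_i\hat r_i^2\bar l_i^2$, so $n_i\nu_i^2\lambda_i^2\le\gamma_s/16$. Also $l_i^2\le n_i\lambda_i^2$, so $\nu_i^2l_i^2\le\gamma_\eta\lambda_i^2/4$. Hence
$$\kappa^2\le2T^2\max_in_i\nu_i^2\lambda_i^2+2\sum_i\nu_i^2l_i^2T_i^2\le\tfrac14\gamma_snb+\tfrac12\gamma_\eta\sum_ib_i\lambda_i^2. \tag{B.6}$$
Therefore $\ell^2+2\ell\kappa\le2\ell^2+\kappa^2\le D$. ∎

**Proof of Corollary 1.** By (B.5) and $\lambda_i\le l_i$, we have $n_i\nu_i^2\lambda_i^2\le\gamma_{s_2}/16$. The first inequality of (B.6) then gives
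$$\kappa^2\le\tfrac14\gamma_{s_2}nb+\tfrac12\gamma_\psi\sum_ib_il_i^2.$$
Thus $\ell^2+2\ell\kappa\le D'$, and Theorem 1(a) applies. ∎

## Appendix C. Proof of Theorem 2

Since $\mathcal C_i$ is column stochastic, (4.1b) preserves the identity $\sum_j\xi_{ij}=\sum_jq_{ij}=:\bar q_i$. Put $\zeta_{ij}=\xi_{ij}-\pi_{ij}\bar q_i$. By (3.1a) and (4.1a), the iteration has the form (3.3) with step $\beta$, with $B_i=L_i\Pi_i^{1/2}$, and with
$$d_i=B_i^T\big(\bar q_i-\nabla_if_i(x)\big)+\Pi_i^{-1/2}\,\mathrm{col}_j\big((L_i^T\zeta_{ij})_j\big).$$
Here $\operatorname{range}B_i=\mathbf 1^\perp$ and $\sum_il_i^2\|B_i\|^2\le\tilde\ell^2$. Define $e_i$ and $e$ as in Appendix B. Since $|\bar q_i-\nabla_if_i(x)|\le\lambda_i|e_i|$,
$$|d|\le\sqrt A\,|e|+\tfrac12\sqrt{\gamma_\xi}\,|\zeta|. \tag{C.1}$$
Take $\varepsilon=|\mathrm{col}(e,\zeta)|$. The bound (B.2) still holds, because it uses only (3.1d).

From $\bar I_i\mathcal C_i=\bar{\mathcal C}_i=\bar{\mathcal C}_i\bar I_i$, the stacked errors $\zeta_i=(\bar I_i\otimes I)\xi_i$ obey
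$$\zeta_i(t+1)=(\bar{\mathcal C}_i\otimes I)\zeta_i(t)+(\bar I_i\otimes I)\Delta q_i(t).$$
Apply (B.4) with $(H,G)=(\bar{\mathcal C}_i,\bar I_i)$ to each of the $n_i$ coordinates, and sum over $J$ and $i$. Since $|\Delta q_{ij}|\le\bar l_i|\Delta s_{ij}|$, this gives $\|\zeta\|_J\preceq\sqrt{2\tilde b}\,\|\Delta s\|_J$.

By (3.1d), the vector $s^p=\mathrm{col}_a(s_a^p)$ satisfies $\Delta s^p=(H_p-I)(s^p-x_p\mathbf 1)$. Hence $|\Delta s|\le\omega|e|$, and
$$\|\zeta\|_J\preceq\omega\sqrt{2\tilde b}\,\|e\|_J. \tag{C.2}$$
The bounds (B.2), (C.1) and (C.2) establish (3.4) with the constant $\tilde\kappa$, so Lemma 1 applies.

Finally, $T^2\le2nb$ gives
$$\tilde\kappa^2\le2nb\,(2A+\gamma_\xi\tilde b\omega^2)\le\tilde\gamma_snb.$$
Therefore $\tilde\ell^2+2\tilde\ell\tilde\kappa\le2\tilde\ell^2+\tilde\kappa^2\le\tilde D$. ∎
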